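\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem*{definition}{Definition}

\newcommand{\F}{\mathfrak F}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cU}{\mathcal U}
\newcommand{\cH}{\mathcal H}
\newcommand{\cI}{\mathcal I}
\newcommand{\cP}{\mathcal P}
\newcommand{\bp}{\bm p}
\newcommand{\bx}{\bm x}
\newcommand{\by}{\bm y}
\newcommand{\ind}{\mathbf 1}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\fdr}{\textnormal{FDR}}
\newcommand{\fdp}{\textnormal{FDP}}

\begin{document}

\title{\bf Filtering with false discovery rate control when redundant hypotheses are arbitrarily dependent}
\author{Claude}
\date{Autonomous unpublished manuscript}
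\maketitle

\begin{abstract}
Focused BH controls the false discovery rate (FDR) of a rejection set that has been filtered to remove redundancy. Its guarantee requires either positive dependence and a monotonic filter, or independence. We extend the guarantee, with no change to the procedure or its level, to settings that mix independence, positive dependence and arbitrary dependence. For example, Focused BH with greedy clumping, a non-monotonic filter, is valid under any dependence between neighboring tests. For filters that use only the ranks of the p-values, our condition is necessary and sufficient for the bound $\pi_0q$. Under positive dependence, every non-monotonic fixed filter has worst-case FDR $(1+o(1))\,q\log(1/q)$ as $q\to0$, once unfiltered hypotheses are added. Under a dependency graph, by contrast, a small change to the procedure makes every filter valid, even one chosen after seeing the data. The size of this change depends only on how many neighbors a discovery has among the other discoveries.
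\end{abstract}

\section{Testing redundant and dependent hypotheses}

In many large testing problems, several hypotheses describe nearly the same thing. Nearby genetic markers tag the same causal variant, a disease code covers the patients of its subcodes, and overlapping windows of a signal contain the same bump. Investigators therefore report a subset of their rejections, such as the lead marker of each clump or the most specific disease codes. This filtering step can destroy the FDR guarantee of the Benjamini--Hochberg (BH) procedure \cite{BH95}. Katsevich, Sabatti and Bogomolov \cite{KSB} introduced Focused BH to restore it.

Their main theorem has three parts. The first two cover monotonic filters, when either the p-values are positively dependent (PRDS \cite{BY01}) or they are Simes combinations of PRDS p-values. The third covers more filters but assumes independence. These assumptions fit poorly with the reason for filtering. Redundant hypotheses are tested on shared data, so their p-values are dependent, and the dependence need not be positive. Even BH can fail for correlated two-sided Gaussian tests \cite{D26}. Moreover, the greedy clumping used in genetics is not monotonic.

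Later work has left this gap open. Bogomolov and Nandi \cite{BN25} add adaptive weights to Focused BH and allow further combinations of independent p-values, for monotonic filters. For arbitrary dependence between parents and children they turn, as does \cite{KSB}, to a conservative reshaped procedure. Nguyen and Fithian \cite{NF25} control the FDR under arbitrary dependence between neighbors in a graph. Their conditions, however, exclude procedures in which one rejection can displace another, and this is what a redundancy filter does.

We show that Focused BH can tolerate arbitrary dependence among the hypotheses that its filter treats as redundant. Theorem~\ref{thm:main} contains all three parts of the theorem of \cite{KSB}. It also covers greedy clumping with arbitrary local dependence, and outer nodes on a tree with arbitrary dependence between ancestors and descendants. Theorems~\ref{thm:converse} and~\ref{thm:dichotomy} show that our condition is exact and measure what happens when it fails. Theorem~\ref{thm:any} handles all filters under a dependency graph. Section~\ref{sec:setup} sets up the problem, Section~\ref{sec:results} states the results, and Section~\ref{sec:discussion} discusses their limits. Proofs are in the appendix.

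\section{Problem setup}\label{sec:setup}

\subsection{Filters and Focused BH}

We observe p-values $\bp=(p_1,\dots,p_m)$. The set of true nulls is $\cH_0\subseteq[m]$, with $m_0=|\cH_0|$ and $\pi_0=m_0/m$. The p-values are \emph{valid} if $\PP[p_j\le t]\le t$ for all $t\geq 0$ and $j\in\cH_0$. We write $\bx,\by\in[0,1]^m$ for possible values of $\bp$.

A \emph{filter} is a map $\F(\cR,\bx)\subseteq\cR$, defined for $\cR\subseteq[m]$ and Borel in $\bx$. It is \emph{fixed} if it ignores $\bx$. It is \emph{monotonic} if $|\F(\cS,\bx)|\ge|\F(\cR,\by)|$ whenever $\cS\supseteq\cR$ and $\bx\le\by$. Let
\[
\cR(t,\bx)=\{i:x_i\le t\},\qquad \cU(t,\bx)=\F(\cR(t,\bx),\bx),\qquad N(t,\bx)=|\cU(t,\bx)|.
\]
Fix a level $q\in(0,1)$ and call $t$ \emph{feasible} for $\bx$ if $mt\le qN(t,\bx)$. Focused BH finds the largest feasible $t^*(\bx)$ in $\{0,x_1,\dots,x_m\}$ and reports $\cU^*(\bx)=\cU(t^*(\bx),\bx)$. Its FDR is the mean of $\fdp=|\cU^*(\bp)\cap\cH_0|/|\cU^*(\bp)|$, where $0/0=0$.

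Redundancy is often described by an undirected graph $G$ on $[m]$. Let $\Gamma_j$ consist of $j$ and its neighbors. Call a set \emph{separated} if no two of its elements are adjacent. Two kinds of filter return separated sets.
\begin{itemize}
\item A \emph{maximum filter} returns a separated subset of $\cR$ of the largest possible size, chosen in any way.
\item \emph{Greedy clumping} visits $\cR$ in increasing order of p-value, breaking ties by index. It keeps each hypothesis that has no neighbor already kept.
\end{itemize}
The outer nodes filter keeps the rejected nodes that have no rejected descendant. On a tree it is a maximum filter for the graph joining each node to its ancestors. Indeed, each element of a separated subset of $\cR$ has an outer node in its subtree, and these subtrees are disjoint. Greedy clumping is not monotonic: on a path with three vertices, adding the middle vertex with the smallest p-value lowers the count from two to one.

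\subsection{Dependence patterns}

A \emph{pattern} assigns to each $j$ two disjoint sets $\cI_j,\cP_j\subseteq[m]\setminus\{j\}$. They hold the p-values that are independent of $p_j$ and those that depend positively on it. Nothing is assumed about the rest. Write
\[
\bx\preceq_j\by\quad\text{if}\quad x_i=y_i\ \text{ for } i\in\cI_j\quad\text{and}\quad x_i\le y_i\ \text{ for } i\in\cP_j .
\]
A set $D$ is $\preceq_j$-increasing if $\bx\in D$ and $\bx\preceq_j\by$ imply $\by\in D$.

\begin{definition}
The p-values \textbf{follow the pattern} if, for each $j\in\cH_0$ and each Borel $\preceq_j$-increasing set $D$, the function $u\mapsto\PP[\bp\in D\mid p_j\le u]$ is nondecreasing where it is defined.
\end{definition}

PRDS p-values follow the pattern $\cP_j=[m]\setminus\{j\}$. When $\cP_j=\varnothing$, the definition says that each null $p_j$ is independent of $(p_i)_{i\in\cI_j}$. The choices $\cI_j=[m]\setminus\Gamma_j$ and $\cP_j=[m]\setminus\Gamma_j$, each with the other set empty, cover the dependency graph model and the partial positive dependence model of \cite{NF25}.

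\section{Focused BH under dependence}\label{sec:results}

\subsection{FDR control results}

Our condition compares the procedure at two p-value vectors.

\begin{definition}
A procedure $\cU^*$ is \textbf{cross-consistent} for a pattern if
\begin{equation}\tag{CC}\label{CC}
y_j\le\frac qm\,|\cU^*(\bx)|\qquad\text{whenever }\bx\preceq_j\by\text{ and }j\in\cU^*(\bx)\cap\cU^*(\by).
\end{equation}
A filter is \textbf{locally monotonic} for the pattern if $N(t,\bx)\ge N(t,\by)$ whenever
\[
\bx\preceq_j\by,\qquad x_j\le s<y_j\le t,\qquad j\in\cU(s,\bx)\cap\cU(t,\by).
\]
\end{definition}

The case $\bx=\by$ of \eqref{CC} is the self-consistency of Blanchard and Roquain \cite{BR08}. Local monotonicity involves only vectors at which $j$ survives the filter. It therefore allows the hypotheses that displace $j$ to have a non-monotonic effect on the count.

\begin{theorem}\label{thm:main}
If the filter is locally monotonic for a pattern, then Focused BH is cross-consistent for that pattern at every level. Whenever Focused BH is cross-consistent, $\fdr\le\pi_0q$ under either of the following conditions:
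\begin{itemize}
\item[(i)] The p-values are valid and follow the pattern.
\item[(ii)] Every $\cI_j$ is empty, each hypothesis $j$ is the intersection of a set $\mathcal A_j$ of item-level hypotheses, $p_j$ is their Simes p-value, and the item-level p-values are valid and PRDS.
\end{itemize}
\end{theorem}

This contains Theorem~1 of \cite{KSB}. A monotonic filter is locally monotonic whenever $\cI_j\cup\cP_j=[m]\setminus\{j\}$, because then $\bx\le\by$ in the definition. The other filters in that theorem have the form $\F_0(\cR\cap\cS(\bx))$. Here $\F_0$ is fixed, and $\cS(\bx)$ does not change when $x_j$ moves with $j$ remaining in $\cS(\bx)$. Such a filter is locally monotonic for $\cI_j=[m]\setminus\{j\}$, because then $\cS(\bx)=\cS(\by)$ and $\cR(t,\bx)=\cR(t,\by)$. The next two cases lie outside that theorem.

\begin{corollary}\label{cor:graph}
Let $G$ be any graph and let the p-values be valid. Focused BH has $\fdr\le\pi_0q$ in each of these cases, whatever the dependence between neighbors:
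\begin{itemize}
\item[(i)] The filter is greedy clumping, and each null $p_j$ is independent of $(p_i)_{i\notin\Gamma_j}$.
\item[(ii)] The filter is a maximum filter, and the p-values follow the pattern $\cI_j=\varnothing$, $\cP_j=[m]\setminus\Gamma_j$.
\end{itemize}
\end{corollary}

Part (i) applies to two-sided tests based on jointly Gaussian statistics whose correlations vanish outside the clumping window. It also applies to any valid tests of overlapping sets of independent genes, when sets sharing a gene are clumped. Part (ii) gives outer node FDR control on a tree under an assumption only on pairs of nodes with disjoint subtrees. For instance, if the leaves carry independent data, each node may use any valid test of the data below it.

\subsection{Necessity of the condition}

Call a filter \emph{rank-based} if it depends on $\bx$ only through the relations $x_i\le x_l$. Fixed filters and greedy clumping are rank-based. Call $\bx$ \emph{untied at $j$} if $x_j\ne x_i$ for all $i\ne j$.

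\begin{theorem}\label{thm:converse}
Fix a pattern, a level $q$ and a rank-based filter. The following are equivalent:
\begin{itemize}
\item[(a)] Focused BH has $\fdr\le\pi_0q$ for every $\cH_0$ and all valid p-values that follow the pattern and are almost surely untied at each null.
\item[(b)] For each $j$, \eqref{CC} holds for all $\bx,\by$ untied at $j$.
\end{itemize}
If the filter is fixed and maps nonempty sets to nonempty sets, these are also equivalent to:
\begin{itemize}
\item[(c)] $|\F(\cS)|\ge|\F(\cR)|$ whenever $j\in\F(\cR)\cap\cS$, $\ \cS\cap\cI_j=\cR\cap\cI_j$ and $\cS\supseteq\cR\cap\cP_j$.
\end{itemize}
\end{theorem}

Condition (c) always holds under independence, and under PRDS it is monotonicity. Thus the two requirements that \cite{KSB} places on fixed filters are the extreme cases of one exact condition.

Exceeding $\pi_0q$ need not mean exceeding $q$. Under PRDS, however, a single failure of monotonicity leads to a violation of the nominal level. Given a fixed filter $\F$ on $h$ hypotheses, add $n$ hypotheses that are never filtered out:
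\[
\F_n(\cR)=\F(\cR\cap[h])\cup(\cR\setminus[h]),\qquad\cR\subseteq[h+n].
\]
Let $Q(q)$ be the supremum of the FDR of Focused BH with $\F_n$, over all $n$, all $\cH_0$ and all valid PRDS p-values.

\begin{theorem}\label{thm:dichotomy}
If $\F$ is monotonic, then $Q(q)\le q$. Otherwise, there is a set $\cR_0$ whose filtered size $a=|\F(\cR_0)|$ drops when one element is added, and for every integer $K\ge a+2$,
\begin{equation}\label{eq:dichotomy}
q\Big\{1+(1-q)e^{-qK}\sum_{k=a+2}^K\frac1k\Big\}\le Q(q)\le q+q\log\frac1q .
\end{equation}
In this case $Q(q)>q$ for every $q\in(0,1)$, and $Q(q)\sim q\log(1/q)$ as $q\to0$.
\end{theorem}

The upper bound is due to Su \cite{S18} and holds for every self-consistent procedure. The lower bound is new. As an example, take the outer nodes filter on a directed acyclic graph consisting of two parents, their common child and isolated nodes. With $a=2$ and $K=14$, the FDR at nominal level $0.05$ can exceed $0.083$. So the PRDS guarantee of \cite{KSB} for trees does not extend to graphs in which even one node has two parents.

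\subsection{Allowing arbitrary filters}

Some filters fail \eqref{CC}, and others are black boxes for which it cannot be checked. A filter may also leave some dependent pairs in its output. The next result covers all of these cases. Call a set \emph{$\Delta$-sparse} if each of its elements has at most $\Delta$ neighbors within the set, so that $0$-sparse means separated. For an integer $\Delta\ge0$ and a real $b\ge1$, let
\[
C=1+\frac1b\quad\text{if }\Delta=0,\qquad\qquad C=\Big(1+\sqrt{\Delta/b}\Big)^2\quad\text{if }\Delta\ge1 .
\]

\begin{theorem}\label{thm:any}
Suppose each null $p_j$ is valid and independent of $(p_i)_{i\in\cH_0\setminus\Gamma_j}$. Then
\begin{equation}\label{eq:any}
\E\left[\max_{\cU}\frac{|\cU\cap\cH_0|}{m_0\max_{i\in\cU}p_i+b}\right]\le C,
\end{equation}
where the maximum is over all nonempty $\Delta$-sparse sets. Hence the following hold for every filter with $\Delta$-sparse outputs, even if it is chosen after seeing the data:
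\begin{itemize}
\item[(i)] Report $\cU(t,\bp)$ for the largest $t\in\{p_1,\dots,p_m\}$ with $C(mt+b)\le qN(t,\bp)$, and report nothing if there is no such $t$. This procedure has $\fdr\le q$.
\item[(ii)] Unmodified Focused BH satisfies $\E[\fdp\cdot\ind(|\cU^*|\ge r)]\le C(\pi_0q+b/r)$ for all $r\ge1$.
\end{itemize}
\end{theorem}

Nothing is assumed about the non-null p-values, and $C$ involves neither $m$ nor the degree of $G$. Taking $b=\sqrt{r(\Delta+1)}$, the bound in (ii) tends to $\pi_0q$ as $r/(\Delta+1)\to\infty$.

To illustrate (i), take $\Delta=0$, $b=10$ and $q=0.1$. With $1000$ discoveries, the permitted p-value cutoff is about $81\%$ of that of Focused BH. The reshaped procedure of \cite{KSB} with the Benjamini--Yekutieli correction permits about $7\%$ when $m=10^6$. On the other hand, procedure (i) cannot report a nonempty set of fewer than $Cb/q$ discoveries, so Theorem~\ref{thm:main} is preferable when it applies.

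\subsection{Gaining power from the filter}

Focused BH estimates the number of false discoveries by $mt$, which ignores the nulls that the filter removes. A resampling estimate is proposed in \cite{KSB}, without an FDR guarantee. For greedy clumping, we can replace $m$ by a smaller number $M$ and keep a guarantee.

For each $j$, fix a set $\mathcal D_j\subseteq\{i:\Gamma_i\subseteq\Gamma_j\}$. Let $s_j=p_j$ if $p_j\le p_i$ for all $i\in\mathcal D_j$, and $s_j=\infty$ otherwise. Let $w$ be the largest size of a separated set.

\begin{proposition}\label{prop:power}
Run Focused BH with greedy clumping, calling $t$ feasible if $Mt\le qN(t,\bp)$.
\begin{itemize}
\item[(i)] Suppose that for each null $j$, $s_j$ is independent of $(p_i)_{i\notin\Gamma_j}$ and $\PP[s_j\le qk/M]\le\theta_j\,qk/M$ for $k=1,\dots,w$. Then $\fdr\le q\sum_{j\in\cH_0}\theta_j/M$.
\item[(ii)] Let $X_i\sim\mathcal N(\mu_i,1)$, $i\in[n]$, be independent. For each of the $m=n(n+1)/2$ intervals $J$, test whether $\mu$ vanishes on $J$ using $p_J=1-\Phi(|J|^{-1/2}\sum_{i\in J}X_i)$. Let overlapping intervals be neighbors. If $q\le0.15$, then $\fdr\le q$ for
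\[
M=\sum_J\min\Big\{1,\frac{250\log(m/q)}{|J|}\Big\}\le250\,n(1+\log n)\log(m/q).
\]
\end{itemize}
\end{proposition}

For fixed $q$, part (ii) lowers the multiplicity from order $n^2$ to $O(n\log^2n)$. The constant $250$ is crude, and the $\theta_j$ can instead be computed from the null distribution.

\subsection{Comparison to other results}

The closest work is that of Nguyen and Fithian \cite{NF25}. They introduced the use of separated sets, and of thresholds that ignore neighbors, for FDR control. They require a procedure to be self-consistent, to have a rejection set that grows as p-values decrease, and to decide on $j$ in the same way when the p-values of its neighbors are set to one. The last two properties fail for greedy clumping and for outer nodes, since a neighbor can displace $j$.

Their three properties imply \eqref{CC} for $\cP_j=[m]\setminus\Gamma_j$. If $y_j\le x_j$, this is self-consistency. Otherwise, raise the neighbors of $j$ in $\by$ to one, obtaining $\by'\ge\bx$. Then $y_j\le q|\cU^*(\by')|/m\le q|\cU^*(\bx)|/m$. Lemma~\ref{lem:fdr} below therefore also contains their Theorems~1 and~2.

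With clumping, Focused BH is the method of Brzyski et al.\ \cite{B17}, who studied it under PRDS. Organ, Kenney and Gu \cite{OKG26} give step-up procedures for a weighted outer node count. Davis and Walther \cite{DW26} apply the method of \cite{NF25} to overlapping intervals, and Siegmund, Zhang and Yakir \cite{SZY11} treat clumps of scan statistics by Poisson approximation. The bound in Proposition~\ref{prop:power}(i) has the same form as a known bound for heterogeneous null distributions \cite{DDR18}. Theorem~\ref{thm:any} rests on a linear envelope for the number of false discoveries. Such envelopes are known for independent nulls \cite{KR20}, whereas ours holds over the separated sets of any dependency graph.

\section{Discussion}\label{sec:discussion}

Filtering can inflate the FDR, but it can also remove the dependence that makes the FDR hard to control. Cross-consistency identifies when Focused BH benefits from this at no cost. Under a dependency graph, Theorem~\ref{thm:any} bounds the cost for all other filters.

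Our results have limits. Corollary~\ref{cor:graph}(i) and Theorem~\ref{thm:any} assume exact independence outside neighborhoods, which is an idealization for genetic data. The counterexamples behind Theorems~\ref{thm:converse} and~\ref{thm:dichotomy} use carefully placed non-null p-values and do not describe typical behavior. We have not treated the adaptive weights of \cite{BN25}, and we have not settled the validity of the particular resampling procedure in \cite{KSB}.

\appendix

\section{Proofs of main results}

Rounding $t$ down to $\{0,x_1,\dots,x_m\}$ leaves $\cR(t,\bx)$ unchanged. Hence
\begin{equation}\label{eq:largest}
t\text{ is feasible for }\bx\quad\Longrightarrow\quad\cR(t,\bx)\subseteq\cR(t^*(\bx),\bx).
\end{equation}
Next, let $t_k=qk/m$ and suppose that $N(\cdot,\bx)$ is nondecreasing on $[0,t_m]$. Then
\begin{equation}\label{eq:stepup}
\cU^*(\bx)=\cU(t_{k^*},\bx)\quad\text{and}\quad|\cU^*(\bx)|=k^*,\qquad k^*=\max\{0\le k\le m:N(t_k,\bx)\ge k\}.
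\end{equation}
Indeed, maximality gives $N(t_{k^*},\bx)=k^*$, so \eqref{eq:largest} applies to $t_{k^*}$. Conversely, $r=|\cU^*(\bx)|$ satisfies $t^*\le t_r$, so $N(t_r,\bx)\ge r$ and $t^*\le t_r\le t_{k^*}$. The same argument works with $t_k=qk/M$ for the procedure in Proposition~\ref{prop:power}.

\subsection{Two lemmas}

We use Lemma 3.2(ii) of \cite{BR08}. It states that if $U$ is a valid p-value, $V\ge0$, and $u\mapsto\PP[V<v\mid U\le u]$ is nondecreasing for every $v$, then
\begin{equation}\label{eq:BR}
\E\big[\ind(U\le V)/V\big]\le1 .
\end{equation}

\begin{lemma}\label{lem:fdr}
Every cross-consistent Borel procedure has $\fdr\le\pi_0q$ under condition (i) or (ii) of Theorem~\ref{thm:main}.
\end{lemma}

\begin{proof}
Fix $j\in\cH_0$ and define
\[
c_j(\bx)=\sup\{y_j:\ \bx\preceq_j\by,\ j\in\cU^*(\by)\},\qquad\sup\varnothing=0 .
\]
By transitivity, $c_j$ is nonincreasing for $\preceq_j$. Let $V=c_j(\bp)$. If $j\in\cU^*(\bp)$, then $\by=\bp$ is allowed in the supremum, and \eqref{CC} gives $p_j\le V\le q|\cU^*(\bp)|/m$. Since $p_j>0$ almost surely,
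\[
\frac{\ind(j\in\cU^*(\bp))}{|\cU^*(\bp)|}\le\frac qm\cdot\frac{\ind(p_j\le V)}{V}.
\]
It suffices to show that the last fraction has mean at most one, and then to sum over $j\in\cH_0$.

The sets $\{c_j>v\}$ are projections of Borel sets, so $c_j$ is universally measurable. A universally measurable increasing set contains a Borel increasing set of the same probability, namely the upward closure of a suitable $\sigma$-compact subset. The dependence assumptions therefore apply to the increasing sets used below.

Under (i), each set $\{c_j<v\}$ is $\preceq_j$-increasing, and \eqref{eq:BR} completes the proof.

Under (ii), we follow the treatment of Simes p-values in \cite{R19}. Let $n=|\mathcal A_j|$ and order the item-level p-values in $\mathcal A_j$, so that $p_j=\min_l np^{\rm item}_{(l)}/l$. Let $L$ be the largest $l$ with $p^{\rm item}_{(l)}\le lV/n$, or zero if there is none, and set $V'=LV/n$. The vector $\bp$ is nondecreasing in $\bp^{\rm item}$ and $\cI_j=\varnothing$. So $V$, $L$ and $V'$ are nonincreasing in $\bp^{\rm item}$. If $p_j\le V$, then $L\ge1$ and exactly $L$ items in $\mathcal A_j$ have p-values at most $V'$. Hence
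\[
\frac{\ind(p_j\le V)}V\le\frac1n\sum_{k\in\mathcal A_j}\frac{\ind(p_k^{\rm item}\le V')}{V'},
\]
and \eqref{eq:BR} applies to each term.
\end{proof}

The second lemma is a maximal inequality. Its case $d=0$ also follows from the validity of the IndBH procedure of \cite{NF25} under the global null.

\begin{lemma}\label{lem:max}
Let $\mathcal J\subseteq[m]$ be nonempty and $\rho>0$. For $j\in\mathcal J$, let $s_j\in[0,\infty]$ be independent of $(s_i)_{i\in\mathcal J\setminus\Gamma_j}$, with $\PP[s_j\le t]\le\rho t$ for all $t\ge0$. Put $\lambda=\rho|\mathcal J|$, and let $\alpha(t)$ be the largest size of a separated subset of $\{j\in\mathcal J:s_j\le t\}$. Then for all $c>1$, integers $d\ge0$ and $\beta>0$,
\[
\PP\big[\alpha(t)>c\lambda t+d\text{ for some }t\ge0\big]\le c^{-(d+1)},\qquad
\E\Big[\sup_{t\ge0}\frac{\alpha(t)}{\lambda t+\beta}\Big]\le1+\frac1\beta .
\]
\end{lemma}

\begin{proof}
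Put $\gamma=c\lambda$. For $d\ge0$, let $B_d$ be the event that $\alpha(k/\gamma)\ge k+d$ for some integer $k\ge1$. Let $B_{-1}$ be the whole sample space. If $\alpha(t)>\gamma t+d$, then $k=\alpha(t)-d$ exceeds $\gamma t$, so $B_d$ occurs. For the first claim it therefore suffices to prove $\PP[B_d]\le\PP[B_{d-1}]/c$.

Define $\alpha_j$ like $\alpha$, with $\mathcal J\setminus\Gamma_j$ in place of $\mathcal J$, and let
\[
K_j=\max\{k\ge1:\ 1+\alpha_j(k/\gamma)\ge k+d\},\qquad\max\varnothing=0 .
\]
Then $K_j$ is independent of $s_j$. Also $\{K_j\ge1\}\subseteq B_{d-1}$, since $\alpha_j\le\alpha$.

On $B_d$, let $K$ be the largest $k$ with $\alpha(k/\gamma)\ge k+d$. Choose a separated set $T$ of $K+d$ indices with $s_j\le K/\gamma$. For $j\in T$, the set $T\setminus\{j\}$ avoids $\Gamma_j$, so $K_j\ge K$ and $s_j\le K_j/\gamma$. We can add $j$ to any separated set that avoids $\Gamma_j$. Thus $\alpha(K_j/\gamma)\ge1+\alpha_j(K_j/\gamma)\ge K_j+d$, which forces $K_j=K$. As $|T|\ge K$, we obtain
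\[
\ind(B_d)\le\sum_{j\in\mathcal J}\frac{\ind(K_j\ge1,\ s_j\le K_j/\gamma)}{K_j}.
\]
Conditioning on $K_j$ shows that each term has mean at most $\rho\,\PP[B_{d-1}]/\gamma$. Summing gives $\PP[B_d]\le\PP[B_{d-1}]/c$.

Let $W$ be the supremum in the second claim. The first claim with $d=\lfloor c\beta\rfloor$ gives $\PP[W>c]\le c^{-c\beta}\le e^{-\beta(c-1)}$ for $c>1$. Integrating over $c$ yields $\E W\le1+1/\beta$.
\end{proof}

\subsection{Proofs of FDR control}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:fdr}, only the first statement needs proof. Suppose that \eqref{CC} fails for some $j,\bx,\by$. With $s=t^*(\bx)$ and $t=t^*(\by)$, we then have
\[
x_j\le s\le\frac qm|\cU^*(\bx)|<y_j\le t .
\]
Local monotonicity gives $N(t,\bx)\ge N(t,\by)\ge mt/q$, so $t$ is feasible for $\bx$. Since $t>s$, \eqref{eq:largest} implies $\cR(t,\bx)=\cR(s,\bx)$. Therefore $|\cU^*(\bx)|=N(t,\bx)\ge mt/q$, contradicting the display.
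\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:graph}]
We verify local monotonicity in each case.

\emph{Part (i).} Take $\cI_j=[m]\setminus\Gamma_j$ and $\cP_j=\varnothing$. Let $N_j(t,\bx)$ be the number of hypotheses that greedy clumping keeps from $\cR(t,\bx)\setminus\Gamma_j$. It depends only on $(x_i)_{i\notin\Gamma_j}$.

Suppose $j\in\cU(s,\bx)$ for some $s$. The decision on $j$ depends only on hypotheses visited earlier, so $j\in\cU(t,\bx)$ for all $t\ge x_j$. For such $t$, the only element of $\Gamma_j$ that is kept is $j$, and $j$ has no neighbor outside $\Gamma_j$. By induction along the visiting order, each hypothesis outside $\Gamma_j$ receives the same decision as when $\Gamma_j$ is deleted. Hence
\begin{equation}\label{eq:delete}
N(t,\bx)=1+N_j(t,\bx)\qquad\text{for all }t\ge x_j .
\end{equation}
In the definition of local monotonicity, this identity applies to both $\bx$ and $\by$. It gives $N(t,\bx)=N(t,\by)$.

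\emph{Part (ii).} The set $\cU(t,\by)$ is separated and contains $j$, so its other elements lie in $\cP_j$. They satisfy $x_i\le y_i\le t$, and also $x_j\le t$. Thus $\cU(t,\by)$ is a separated subset of $\cR(t,\bx)$, and $N(t,\bx)\ge N(t,\by)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:any}]
We may assume $m_0\ge1$. Let $\rho=1$ if $\Delta=0$, and $\rho=(b\Delta)^{-1/2}\le1$ otherwise. Retain each null with probability $\rho$, independently of the others and of $\bp$. Set $s_j=p_j$ if $j$ is retained and $s_j=\infty$ if not. Lemma~\ref{lem:max}, with $\mathcal J=\cH_0$ and $\beta=\rho b$, shows that
\[
W=\sup_{t\ge0}\frac{\alpha(t)}{\rho(m_0t+b)}\qquad\text{satisfies}\qquad\E W\le1+\frac1{\rho b}.
\]

We use the Caro--Wei bound: a graph with degrees $d_j$ has a separated set of size at least $\sum_j1/(1+d_j)$. (Order the vertices at random and keep those that precede all their neighbors.) Condition on $\bp$, fix a nonempty $\Delta$-sparse $\cU$, and let $t=\max_{i\in\cU}p_i$. Apply the bound to the retained part of $\cU\cap\cH_0$. A retained vertex has expected degree at most $\rho\Delta$ there, so Jensen's inequality gives
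\[
\frac{\rho\,|\cU\cap\cH_0|}{1+\rho\Delta}\le\E[\alpha(t)\mid\bp]\le\rho(m_0t+b)\,\E[W\mid\bp].
\]
The left side of \eqref{eq:any} is therefore at most $(1+\rho\Delta)(1+1/(\rho b))=C$.

Let $Y$ be the maximum in \eqref{eq:any}. A nonempty set $\cU$ reported at threshold $t$ has $\fdp\le Y(m_0t+b)/|\cU|$. In (i), this is at most $qY/C$. In (ii), it is at most $Y(\pi_0q+b/r)$ when $|\cU|\ge r$. Taking expectations proves both claims.
\end{proof}

\subsection{Proofs of necessity}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
\emph{(b) implies (a).} Repeat the proof of Lemma~\ref{lem:fdr}, restricting the supremum that defines $c_j$ to vectors untied at $j$.

\emph{(a) implies (b).} Suppose \eqref{CC} fails for $\bx,\by$ untied at $j$. Put $r=|\cU^*(\bx)|\ge1$ and $\tau=qr/m$, so that $x_j\le t^*(\bx)\le\tau<y_j$. Choose $\delta>0$ such that $y_j-\delta>\tau$ and no other coordinate of $\by$ lies in $[y_j-\delta,y_j]$. For $\epsilon\in(0,1/2)$, define the strictly increasing map
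\[
\psi(v)=\begin{cases}\epsilon v,&v<x_j,\\(1-\epsilon)\tau+\epsilon v,&x_j\le v\le\tau,\\ v,&v>\tau.\end{cases}
\]
Obtain $\bx^u$ and $\by^u$ from $\bx$ and $\by$ by setting coordinate $j$ to $u$ and applying $\psi$ to the other coordinates.

Let $u\in(\epsilon\tau,(1-\epsilon)\tau)$. Then $\bx^u$ has the same ranks as $\bx$, and $\cU(\psi(t),\bx^u)=\cU(t,\bx)$ for all $t\ge x_j$. The threshold $\psi(t^*(\bx))$ is at most $\tau$, so it is feasible for $\bx^u$. Any larger coordinate of $\bx^u$ equals $\psi(x_i)$ for some $x_i>t^*(\bx)$. It is infeasible, because $\psi(x_i)\ge x_i$ and $x_i$ is infeasible for $\bx$. By \eqref{eq:largest}, $\cU^*(\bx^u)=\cU^*(\bx)$.

Let $u\in(y_j-\delta,y_j)$. Then $\by^u$ has the same ranks as $\by$, and $\cU(t,\by^u)=\cU(t,\by)$ for all $t\ge y_j$. So $t^*(\by)$ remains feasible, while larger coordinates are unchanged and remain infeasible. Hence $\cU^*(\by^u)=\cU^*(\by)$.

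Now let $\cH_0=\{j\}$ and let $U$ be uniform on $[0,1]$. Set $\bp=\bx^U$ if $U\le\tau$ and $\bp=\by^U$ otherwise. This vector is $\preceq_j$-nondecreasing in $p_j=U$, so it follows the pattern. It is almost surely untied at $j$. Its FDR is at least
\[
\frac{(1-2\epsilon)\tau}{r}+\frac\delta m=\frac{(1-2\epsilon)q+\delta}{m},
\]
which exceeds $q/m=\pi_0q$ for small $\epsilon$.

\emph{(c) implies (b).} Taking $\cS=\cR(t,\bx)$ and $\cR=\cR(t,\by)$ in (c) gives local monotonicity. Now apply Theorem~\ref{thm:main}.

\emph{(b) implies (c).} Suppose (c) fails, so that $r=|\F(\cR)|>|\F(\cS)|\ge1$. Set $x_j=q/m$ and $y_j=3q/(2m)$. Set $x_i=qr/m$ on $\cS\setminus\{j\}$ and $y_i=qr/m$ on $\cR\setminus\{j\}$, and set all other coordinates to one. These vectors are untied at $j$, and $\bx\preceq_j\by$. The threshold $1$ is never feasible, and $qr/m$ is feasible for $\by$ but not for $\bx$. Hence $\cU^*(\by)=\F(\cR)\ni j$ and $\cU^*(\bx)=\F(\{j\})=\{j\}$. Since $y_j>q/m$, \eqref{CC} fails.
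\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dichotomy}]
If $\F$ is monotonic, so is $\F_n$, and Theorem~\ref{thm:main} applies. The upper bound in \eqref{eq:dichotomy} is Theorem~3 of \cite{S18}. That result covers every procedure whose rejections satisfy $p_j\le q|\cU^*|/m$, provided the null p-values are PRDS.

For the lower bound we let the non-nulls track the smallest null p-value, an idea used in \cite{S18}. Here we must also preserve PRDS and work with the given filter.

\emph{Construction.} Suppose that adding $i_0$ to $\cR_0$ lowers the filtered size from $a$ to $a-d$, where $d\ge1$. Let $m=h+n$ be large and $t_k=qk/m$. The non-null p-values are:
\begin{itemize}
\item $0$ on $\cR_0$, and $1$ on $[h]\setminus(\cR_0\cup\{i_0\})$;
\item $t_{a+2},\dots,t_K$ on $K-a-1$ of the added hypotheses;
\item a common value $Z$ on $i_0$ and on $d-1$ more of the added hypotheses.
\end{itemize}
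The other $m_0$ added hypotheses are null, with independent uniform p-values. Let $g(u)=\max\{a+1,\lceil mu/q\rceil\}$, and let $u_0$ be the smallest null p-value. Set $Z=t_{g(u_0)+1}$ if $g(u_0)<K$, and $Z=1$ otherwise. Every p-value is a nondecreasing function of the independent nulls, so $\bp$ is PRDS. For $t<1$,
\begin{equation}\label{eq:count}
N(t,\bp)=a+\#\{k:a+2\le k\le K,\ t_k\le t\}-\ind(Z\le t)+\sum_{i\in\cH_0}\ind(p_i\le t).
\end{equation}
Any drop at $Z<1$ coincides with a jump of the second term. So $N$ is nondecreasing on $[0,1)$, and \eqref{eq:stepup} applies.

\emph{The contribution of one null.} Fix a null $j$ and condition on the other nulls. Let $N^u(t)$ be the right side of \eqref{eq:count} when $p_j=u$, with $\ind(p_j\le t)$ replaced by $1$. Let $\kappa(u)=\max\{k\le m:N^u(t_k)\ge k\}$. Then $\kappa\ge a+1$, and $\kappa$ is nondecreasing because $Z$ is nondecreasing in $u$. We have $N\le N^u$, with equality for $t\ge u$. So if $u\le t_{\kappa(u)}$, then $j$ is reported and $|\cU^*|=\kappa(u)$. The conditional mean of $\ind(j\in\cU^*)/|\cU^*|$ is therefore at least
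\[
A=\int_0^1\frac{\ind(u\le t_{\kappa(u)})}{\kappa(u)}\,du .
\]
Let $k$ be the least positive integer with $\kappa(t_k)\le k$. If $i\le k$ and $u\in(t_{i-1},t_i]$, then $i\le\kappa(t_{i-1})\le\kappa(u)\le k$. Thus $A\ge t_k/k=q/m$ always.

Let $V(t)$ count the other nulls with p-values at most $t$. Let $E$ be the event that $V(t_K)=0$ and $V(t_{K+i})<i$ for $1\le i\le m-K$. On $E$, take $u\le t_K$, so that $u_0=u$. Then $N^u(t_k)\le K+V(t_k)<k$ for $k>K$, while $N^u(t_k)=k-\ind(Z\le t_k)$ for $a+1\le k\le K$. Hence $\kappa(u)=g(u)$, and
\[
A\ge\frac qm\Big(1+\sum_{k=a+2}^K\frac1k\Big)\qquad\text{on }E .
\]

\emph{The limit.} Simes' inequality \cite{S86} states that $\nu$ independent uniforms satisfy $U_{(i)}\le ix/\nu$ for some $i$ with probability at most $x$. Given $V(t_K)=0$, the other nulls are independent and uniform on $(t_K,1)$. Therefore
\[
\PP[E]\ge(1-t_K)^{m_0-1}\Big(1-\frac{(m_0-1)q}{m-qK}\Big)\longrightarrow e^{-qK}(1-q)\qquad\text{as }n\to\infty .
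\]
Summing over $j$ and using $m_0/m\to1$ proves the lower bound. The choice $K=\lfloor1/(q\log(1/q))\rfloor$ gives the asymptotic statement.
\end{proof}

\subsection{Proof of the power improvement}

\begin{proof}[Proof of Proposition~\ref{prop:power}]
\emph{Part (i).} We first show that $s_j=p_j$ whenever $j$ is kept. Suppose that $i\in\mathcal D_j$ has $p_i<p_j$. Then $i$ or one of its neighbors is kept before $j$ is visited. That hypothesis lies in $\Gamma_i\subseteq\Gamma_j$, so $j$ is discarded.

Let $t_k=qk/M$ and $K_j=\max\{k:1+N_j(t_k,\bp)\ge k\}$, with $N_j$ as in \eqref{eq:delete}. Then $1\le K_j\le w$, and for null $j$ the variable $K_j$ is independent of $s_j$. For greedy clumping, $N$ is nondecreasing in $t$. So if $j\in\cU^*$, then \eqref{eq:stepup} and \eqref{eq:delete} give $|\cU^*|=K_j$ and $s_j\le t_{K_j}$. Each null thus contributes at most $\E[\ind(s_j\le t_{K_j})/K_j]\le q\theta_j/M$ to the FDR.

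\emph{Part (ii).} Let $\mathcal D_J$ consist of the subintervals of $J$. Then $s_J$ depends only on the data in $J$, so it is independent of the p-values of intervals disjoint from $J$. We have $w=n\le M\le m$, so $t_1,\dots,t_w\in[q/m,q]$. By part (i), it suffices to show that a null interval of length $L$ satisfies
\begin{equation}\label{eq:scan}
\PP[s_J\le t]\le250\,t\log(m/q)/L\qquad\text{for }t\in[q/m,q].
\end{equation}

Let $c=\Phi^{-1}(1-t)$, so that $1\le c^2\le2\log(m/q)$. Let $S_0=0,S_1,\dots,S_L$ be the partial sums along $J$, and put $\ell=\lfloor L/3\rfloor$. If $s_J\le t$, then $S_L\ge c\sqrt L$ and no subinterval has a sum larger than $S_L$. In particular,
\begin{equation}\label{eq:ends}
S_k\ge0\quad\text{and}\quad S_L-S_{L-k}\ge0\qquad\text{for }k\le\ell .
\end{equation}
Change measure so that the increments have mean $\mu=c/\sqrt L$. The density of the null law relative to the new law is $e^{-c^2/2}\exp\{-\mu(S_L-c\sqrt L)\}$. Under the new law, \eqref{eq:ends} has probability $\eta_\ell^2$, where $\eta_k=\PP_\mu[S_1\geq 0,\dots,S_k\ge0]$. Given the first and last $\ell$ increments, the density of $S_L$ is at most $\sqrt{3/(2\pi L)}$. Hence
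\[
\PP[s_J\le t]\le e^{-c^2/2}\,\eta_\ell^2\,\frac1\mu\sqrt{\frac3{2\pi L}}=\sqrt3\,\frac{\phi(c)}c\,\eta_\ell^2\le2\sqrt3\,t\,\eta_\ell^2 ,
\]
where $\phi=\Phi'$ and we used $1-\Phi(c)\ge c\phi(c)/(1+c^2)$.

It remains to bound $\eta_\ell$. By time reversal, $\eta_k$ is the probability that the walk is at its running maximum at time $k$. On that event, the next step raises the maximum by at least $1/\sqrt{2\pi}$ on average. Since $\eta_k$ is nonincreasing,
\[
\frac{(\ell+1)\eta_\ell}{\sqrt{2\pi}}\le\E_\mu\Big[\max_{0\le k\le\ell+1}S_k\Big]\le\mu(\ell+1)+\sqrt{2(\ell+1)/\pi}.
\]
The last step embeds the centered walk in Brownian motion. As $\ell+1\ge L/3$, we get $\eta_\ell\le(\sqrt{2\pi}\,c+2\sqrt3)/\sqrt L\le6c/\sqrt L$. Thus $\PP[s_J\le t]\le72\sqrt3\,c^2t/L$, and \eqref{eq:scan} follows because $144\sqrt3<250$.
\end{proof}

\end{document}
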